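\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\A{\mathcal{A}}
\def\Q{\mathcal{Q}}
\def\LE{\mathcal{L}}
\def\D{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Mixing Bounds for Adjacent Swaps on Alternating Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unlabeled ranked tree shapes are in bijection with alternating permutations, and Simper and Palacios suggested this bijection as a route to mixing results for coalescent trees. We determine how fast adjacent swaps can be along this route, when the target is the uniform distribution. The lazy chain that swaps two consecutive values of an alternating permutation of length $n$ has cutoff at $\pi^{-2}n^3\log n$, with a window of order at most $n^3$. No fixed distribution for the proposed swap brings the mixing time below $\frac1{12}n^3\log n-O(n^3)$, and parabolic weights attain this bound. The upper bounds come from an asymptotically sharp log-Sobolev inequality for the linear extensions of an arbitrary partial order. They improve the bounds of Wilson and of Bubley and Dyer by a factor of four, to the optimal constants.
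\end{abstract}

\section{Introduction}

When the leaf labels and waiting times of a coalescent genealogy are discarded, what remains is a \textbf{ranked tree shape}: a rooted binary tree together with the order of its branching events. The set $\T_{n+1}$ of shapes with $n+1$ leaves is counted by the Euler number $E_n$. So is the set $\A_n$ of \textbf{alternating permutations} of $[n]=\{1,\dots,n\}$,
\[
\sigma(1)<\sigma(2)>\sigma(3)<\sigma(4)>\cdots,
\]
and an explicit bijection is given in \cite{donaghey}.

Simper and Palacios \cite{SP} encoded ranked trees as ordered matchings and studied a chain that swaps labels between adjacent pairs. They placed its mixing time between the orders $n^3$ and $n^4$, and conjectured the order $n^3\log n$. They also pointed to alternating permutations as a second source of chains on ranked tree shapes, remarking that they knew of no mixing results on that space. Here we find the limit of what adjacent swaps can achieve in this second representation, including the leading constant. Our chain has the uniform stationary distribution, whereas theirs has the Tajima distribution. The two chains are different, and we make no claim about their conjecture.

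The remainder of this section defines the chain, states the results and reviews earlier work. Section \ref{sec:prelim} lists the theorems that we quote, and Section \ref{sec:chain} gives basic properties of the chain. The lower bounds are proved in Section \ref{sec:lower}, with a submartingale and a supermartingale that nearly coincide. The upper bounds are proved in Section \ref{sec:upper}.

\subsection{Linear extension representation}

Let $(\Q,\prec)$ be a partially ordered set (poset) with $n\ge2$ elements. A \textit{linear extension} is a bijection $\sigma:\Q\to[n]$ with $\sigma(u)<\sigma(v)$ whenever $u\prec v$. We write $\LE(\Q)$ for the set of linear extensions and $\mu$ for the uniform distribution on it.

\begin{definition}
For $S\subseteq[n-1]$, the poset $\Q_S$ on $[n]$ is generated by the relations $i\succ i+1$ for $i\in S$ and $i\prec i+1$ for $i\in[n-1]\setminus S$. A \emph{run} is a maximal interval of $[n]$ that is totally ordered in $\Q_S$.
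\end{definition}

Thus $\LE(\Q_S)$ is the set of permutations with descent set $S$, and it is $\A_n$ when $S$ consists of the even numbers. Two elements of $\Q_S$ are comparable exactly when they lie in a common run.

\subsection{Markov chain and main results}

For $k\in[n-1]$, let $\tau_k\sigma$ be obtained from $\sigma$ by exchanging the values $k$ and $k+1$, provided that the two elements carrying them are incomparable. Otherwise the swap is \textit{blocked} and $\tau_k\sigma=\sigma$.

\begin{definition}
Let $p_1,\dots,p_{n-1}$ be positive weights with sum $1$. One step of the \emph{adjacent-swap chain} on $\LE(\Q)$ from the state $\sigma$ is as follows.
\begin{enumerate}
\item Draw an index $k$ with probability $p_k$.
\item Toss a fair coin. On heads move to $\tau_k\sigma$, and on tails stay at $\sigma$.
\end{enumerate}
\end{definition}

Through the bijection, the chain on $\A_n$ samples uniformly from $\T_{n+1}$. For odd $n$ it also has a direct description. Reading ranks from left to right identifies $\A_n$ with the plane binary trees on $n$ nodes in which all nodes, leaves included, are ranked increasingly towards the root. These are plane versions of the fully heterochronous shapes of \cite{JCPM}. If node $k$ is not a child of node $k+1$, then $\tau_k$ exchanges their ranks. If it is a leaf child, the swap is blocked. If it is an internal child, $\tau_k$ is a rotation, which in the notation of \cite{SP} is an adjacent swap $(a,b)^k,(k,c)^{k+1}\leftrightarrow(b,c)^k,(a,k)^{k+1}$.

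Two choices of weights play a special role, and we attach a constant $\Lambda$ to each:
\begin{align*}
\text{uniform:}&\quad p_k=\frac1{n-1},&&\Lambda=\pi^2,\\
\text{parabolic:}&\quad p_k=\frac{6k(n-k)}{n^3-n},&&\Lambda=12.
\end{align*}
With $P$ the transition matrix and $0<\varepsilon<1$, the mixing time is
\[
t_{mix}(\varepsilon)=\min\{t:\ \max_\sigma\|P^t(\sigma,\cdot)-\mu\|_{TV}\le\varepsilon\}.
\]
Throughout, $C$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$. Both may change from line to line.

\begin{theorem}\label{thm:main}
Consider the adjacent-swap chain on $\A_n$, with $n\ge3$.
\begin{enumerate}
\item[(a)] For every choice of weights,
\[
t_{mix}(\varepsilon)\ge\frac{n^3\log n}{12}-C_\varepsilon n^3 .
\]
\item[(b)] For uniform or parabolic weights,
\[
\Big|t_{mix}(\varepsilon)-\frac{n^3\log n}{\Lambda}\Big|\le C_\varepsilon n^3 .
\]
\end{enumerate}
\end{theorem}

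Both chains in (b) therefore have cutoff. The best possible reweighting multiplies the mixing time of the uniform-weight chain by $\pi^2/12+o(1)\approx0.82$. The upper bound holds for all posets, so to leading order no poset is slower than the alternating one. (The entropy $\Ent$ and the Dirichlet form $\D$ are recalled in Section \ref{sec:prelim}.)

\begin{theorem}\label{thm:poset}
Let $\Q$ be any poset with $n\ge2$ elements, and use uniform or parabolic weights. Then, for all $f:\LE(\Q)\to\R$,
\begin{equation}\label{eq:lsi}
\Ent_\mu(f^2)\le\big(1+Cn^{-1/6}\log n\big)\,\frac{4n^3}{\Lambda}\,\D(f),
\end{equation}
and $t_{mix}(\varepsilon)\le\Lambda^{-1}n^3\log n+C_\varepsilon n^3$.
\end{theorem}

The same method covers every descent set.

\begin{theorem}\label{thm:descent}
Suppose that the longest run of $\Q_S$ has $n-d$ elements, with $d\ge1$. For uniform weights, the adjacent-swap chain on permutations with descent set $S$ satisfies
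\[
\Big|t_{mix}(\varepsilon)-\frac{n^3\log d}{\pi^2}\Big|\le C_\varepsilon n^3 .
\]
In particular, it has cutoff whenever $d\to\infty$.
\end{theorem}

\subsection{Related work}

\paragraph{Markov chains on linear extensions.} The chain with uniform weights is due to Karzanov and Khachiyan \cite{KK}. Bubley and Dyer \cite{BD} introduced the parabolic weights, and their path coupling gives the upper bound $(\frac13+o(1))n^3\log n$ for every poset. Wilson \cite{wilson} obtained $(4/\pi^2+o(1))n^3\log n$ for uniform weights. These bounds apply to $\A_n$, so the order of our upper bound was already known. Theorem \ref{thm:poset} divides both constants by four.

Ayyer, Schilling and Thi\'ery \cite{AST} defined a random-to-random shuffle on $\LE(\Q)$ whose steps are sweeps of consecutive swaps. Wang \cite{wang} recently proved that it mixes in $O(n\log n)$ steps, using paths that go straight at allowed swaps and turn at blocked ones. We take these paths from \cite{wang}. The entropy inequality for sweeps in Lemma \ref{lem:lines} should be credited to that work, and we include a proof of the form that we need. Combined with Cauchy--Schwarz, it gives \eqref{eq:lsi} with twice the correct constant. The main new ingredient in our upper bound is Lemma \ref{lem:sweep}, which removes this factor.

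\paragraph{Cutoff for adjacent transpositions.} When $\Q$ has no relations and the weights are uniform, the chain is the adjacent transposition shuffle. Wilson \cite{wilson} proved the lower bound $(\pi^{-2}-o(1))n^3\log n$ for it. Lacoin \cite{lacoin} proved the matching upper bound, and also cutoff for the exclusion process, which is the case of two disjoint total orders. Recent extensions treat the cycle \cite{defant} and inhomogeneous swap rates \cite{TY}. In these models a tagged card or particle performs a random walk, and this supplies exact eigenfunctions. On $\A_n$ that property is lost, and our lower bound adapts Wilson's method to do without it. We know of no earlier cutoff theorem or matching lower bound for this chain on alternating permutations.

\section{Preliminaries}\label{sec:prelim}

For a probability measure $\nu$ and $F\ge0$, put $\Ent_\nu(F)=\nu(F\log F)-\nu(F)\log\nu(F)$. This is concave in $\nu$. We use the chain rule for entropy, its tensorization over product measures, the bound $\Ent_\nu(F)\le\nu(F)\log(1/\min\nu)$ on finite spaces, and the inequality
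\begin{equation}\label{eq:gibbs}
\nu(F\log W)\le\Ent_\nu(F)\qquad\text{if } W\ge0\text{ and }\nu(W)\le1 .
\end{equation}
Norms of functions on $\LE(\Q)$ are taken with respect to $\mu$. The Dirichlet form of the adjacent-swap chain is
\[
\D(f)=\langle f,(I-P)f\rangle_\mu=\frac14\sum_{k=1}^{n-1}p_k\,\|f\circ\tau_k-f\|_2^2 .
\]

\begin{theorem}[Lemma 3.1 and Theorem 3.5 of \cite{DS}]\label{thm:hyper}
Let $P$ be a finite irreducible chain, reversible with respect to $\mu$, with $\Ent_\mu(f^2)\le\kappa\,\D(f)$ for all $f$. Then its spectral gap is at least $2/\kappa$. Moreover, $H_t=e^{t(P-I)}$ satisfies $\|H_t\|_{2\to q}\le1$ whenever $q\ge2$ and $t\ge\frac\kappa4\log(q-1)$.
\end{theorem}

The next statement consists of the sharp log-Sobolev inequalities on the circle and on the two-dimensional sphere, applied to even and to zonal functions respectively.

\begin{theorem}[\cite{weissler,MW}]\label{thm:interval}
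Let $w(x)=1$ and $\Lambda=\pi^2$, or let $w(x)=6x(1-x)$ and $\Lambda=12$. For Lipschitz $G$ on $[0,1]$, with Lebesgue measure,
\[
\Ent_{[0,1]}(G^2)\le\frac2\Lambda\int_0^1w(x)\,G'(x)^2\,dx .
\]
\end{theorem}

\begin{theorem}[\cite{brenier,mccann}]\label{thm:transport}
Let $\nu$ be the uniform distribution on a convex body $O\subset\R^n$, and let $F>0$ be a probability density with respect to $\nu$. There is a convex function $\psi:\R^n\to\R$, with all its subgradients in $O$, whose gradient pushes $F\nu$ forward to $\nu$. At almost every $x\in O$ it has a second-order Taylor expansion, and $\det\nabla^2\psi(x)=F(x)$.
\end{theorem}

To have all subgradients in $O$, one extends the potential from the interior of $O$ as the supremum of its supporting affine functions with slope in $O$.

\section{The adjacent-swap chain on linear extensions}\label{sec:chain}

\begin{lemma}\label{lem:basic}
The maps $\tau_k$ are involutions, and $\tau_j\tau_k=\tau_k\tau_j$ for $|j-k|\ge2$. The chain is irreducible and reversible with respect to $\mu$, and its eigenvalues lie in $[0,1]$.
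\end{lemma}

\begin{proof}
The first sentence is immediate from the definition. It shows that $P$ is an average of the orthogonal projections $f\mapsto(f+f\circ\tau_k)/2$, which gives reversibility and the range of the eigenvalues. If $\sigma\ne\sigma'$, then some two elements with consecutive values under $\sigma$ are in the opposite order under $\sigma'$. They are incomparable, and swapping them reduces the number of pairs on which the two orders disagree.
\end{proof}

Let $R$ be the transition matrix on $[n]$ with $R(k,k+1)=R(k+1,k)=p_k/2$ and the remaining mass on the diagonal. It describes the value of a single element when no swap is ever blocked. It is an average of the projections that replace two neighboring entries of a vector by their mean. Hence it preserves sums and monotonicity, and its eigenvalues lie in $[0,1]$.

An \textit{ideal} is a downward closed subset of $\Q$, and a \textit{filter} is an upward closed subset. For $A\subseteq\Q$ and $\phi:[n]\to\R$, define
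\[
\Phi_{A,\phi}(\sigma)=\sum_{u\in A}\phi(\sigma(u)).
\]

\begin{lemma}\label{lem:drift}
Let $\phi$ be nonincreasing. If $A$ is an ideal, then $P\Phi_{A,\phi}\ge\Phi_{A,R\phi}$. If $A$ is a filter, the reverse inequality holds.
\end{lemma}

\begin{proof}
There would be equality if blocked swaps were carried out. A blocked swap involves $u\prec v$ with $\sigma(u)=k$ and $\sigma(v)=k+1$, and it would affect $\Phi_{A,\phi}$ only if exactly one of $u,v$ lies in $A$. For an ideal that element is $u$, so the suppressed change is $\phi(k+1)-\phi(k)\le0$. For a filter it is $v$, and the sign is reversed.
\end{proof}

\section{Lower bound}\label{sec:lower}

Lemma \ref{lem:drift} controls the drift from one side only. What makes it useful is that $\Q_S$ has ideals that are almost filters.

\begin{lemma}\label{lem:lower}
Let an ideal $A$ and a filter $B$ differ in one element. Suppose that $\min(|A|,n-|A|)$ and $\min(|B|,n-|B|)$ are at most $m$. Let $\phi:[n]\to[-1,1]$ be nonincreasing with sum zero, and put
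\[
M_t=\sum_{a=1}^{|A|}R^t\phi(a),\qquad
V=\sum_{s\ge0}\ \max_{|J|\le2m}\ \sum_{k\in J}\frac{p_k}2\big(R^s\phi(k)-R^s\phi(k+1)\big)^2,
\]
where $J$ ranges over subsets of $[n-1]$. If $M_t\ge3$, then
\[
\max_\sigma\|P^t(\sigma,\cdot)-\mu\|_{TV}\ge1-18V/M_t^2 .
\]
\end{lemma}

\begin{proof}
Since $A$ is an ideal, we can start the chain $(X_s)$ from a state that gives $A$ the values $1,\dots,|A|$. By Lemma \ref{lem:drift},
\[
Z_s=\Phi_{A,R^{t-s}\phi}(X_s),\qquad 0\le s\le t,
\]
is a submartingale, and $Z_0=M_t$. In any state there are at most $2m$ indices $k$ for which exactly one of the values $k,k+1$ is carried by $A$. So the conditional variance of $Z_{s+1}$ given the past is at most the term of $V$ with index $t-s-1$. The Doob decomposition gives $\Phi_{A,\phi}(X_t)\ge M_t+N$ with $\E N^2\le V$. Therefore
\[
\P\big(\Phi_{A,\phi}(X_t)>2M_t/3\big)\ge1-9V/M_t^2 .
\]

Now start from $\mu$ and apply the same argument to $B$, up to a time $T$. It gives $\Phi_{B,\phi}(X_T)\le\Phi_{B,R^T\phi}(X_0)+N'$ with $\E N'^2\le V$. Since $R^T\phi\to0$ as $T\to\infty$,
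\[
\mu(\Phi_{B,\phi}>M_t/3)\le9V/M_t^2 .
\]
Finally, $|\Phi_{A,\phi}-\Phi_{B,\phi}|\le1\le M_t/3$. So the event $\{\Phi_{A,\phi}>2M_t/3\}$ also has $\mu$-probability at most $9V/M_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $\phi(a)=(n+1-2a)/n$, and use the standard inner product on $\R^n$. Whatever the weights,
\[
\langle\phi,\phi\rangle=\frac{n^2-1}{3n},\qquad
\langle\phi,(I-R)\phi\rangle=\sum_k\frac{p_k}2\cdot\frac4{n^2}=\frac2{n^2}.
\]
The eigenvalues of $R$ lie in $[0,1]$, so Jensen's inequality gives
\[
\langle\phi,R^t\phi\rangle\ge\frac{n^2-1}{3n}\,\beta^t,\qquad\beta=1-\frac6{n^3-n}.
\]
For the same reason,
\[
V\le\sum_{s\ge0}\langle R^s\phi,(I-R)R^s\phi\rangle\le\langle\phi,\phi\rangle\le n .
\]
Summation by parts gives $\langle\phi,R^t\phi\rangle=\frac2n\sum_{x=1}^{n-1}\sum_{a\le x}R^t\phi(a)$. Hence $\sum_{a\le x}R^t\phi(a)\ge n\beta^t/7$ for some $x\in[n-1]$.

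In the alternating poset, initial intervals of odd size are ideals and those of even size are filters. Let $A$ and $B$ be $[x-1]$ and $[x]$ in the appropriate order. Then $M_t\ge n\beta^t/7-1$. By Lemma \ref{lem:lower}, the distance at time $t$ exceeds $\varepsilon$ as long as $n\beta^{2t}\ge C_\varepsilon$. The claim follows because $-2\log\beta=12n^{-3}(1+O(n^{-2}))$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:descent}]
Choose a run $\{a,\dots,b\}$ with $a\le(n+1)/2\le b$. Since $(a-1)+(n-b)\ge d$, one of its endpoints $x$ satisfies
\[
r:=\min(x-1,n-x)\ge d/2 .
\]
Two runs meet at $x$, so one of $[x-1]$ and $[x]$ is an ideal $A$, and the other is a filter $B$. We may take $m=r+1$ in Lemma \ref{lem:lower}.

Let $\phi(i)=\cos(\pi(i-\frac12)/n)$. For uniform weights $R\phi=(1-\gamma)\phi$, where
\[
\gamma=\frac{1-\cos(\pi/n)}{n-1}\ge\frac2{n^2(n-1)}.
\]
Consequently,
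\[
M_t=(1-\gamma)^t\,\frac{\sin(\pi|A|/n)}{2\sin(\pi/(2n))}\ge\frac{2r}\pi(1-\gamma)^t,
\qquad
V\le\frac{r+1}{n-1}\cdot\frac{\pi^2}{n^2}\cdot\frac1\gamma\le10r .
\]
So the distance exceeds $\varepsilon$ as long as $d(1-\gamma)^{2t}\ge C_\varepsilon$. It remains to note that $-2\log(1-\gamma)=\pi^2n^{-3}(1+O(1/n))$.
\end{proof}

For alternating permutations $d=n-2$. Together with part (a), this proves both lower bounds in Theorem \ref{thm:main}(b).

\section{Upper bound}\label{sec:upper}

In this section $\Q$ is an arbitrary poset, and the weights are uniform or parabolic. The \textit{sweep} from $y\in\LE(\Q)$ is the sequence
\[
y_1=y,\qquad y_{j+1}=\tau_jy_j\quad(1\le j<n).
\]
If $y$ has law $\mu$, then so does each $y_j$. We first reduce entropy on $\LE(\Q)$ to entropy along sweeps. We then bound the increments of a function over long stretches of a sweep, and apply Theorem \ref{thm:interval}.

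\subsection{Entropy along sweeps}

\begin{lemma}[after Wang \cite{wang}]\label{lem:lines}
For $F:\LE(\Q)\to(0,\infty)$,
\[
\Ent_\mu(F)\le n\,\E_{y\sim\mu}\Ent_{[n]}\big(j\mapsto F(y_j)\big),
\]
where $[n]$ carries the uniform distribution.
\end{lemma}

\begin{proof}
Assume $\mu(F)=1$. Let $\nu$ be the uniform distribution on the order polytope \cite{stanley},
\[
O=\{x\in[0,1]^\Q:\ x_u\le x_v\text{ whenever }u\prec v\}.
\]
Sorting the coordinates divides $O$ into simplices $\Delta_\sigma$, $\sigma\in\LE(\Q)$, each of volume $1/n!$. We regard $F$ as a density on $O$ that is constant on each simplex, and take $\psi$ from Theorem \ref{thm:transport}. By Hadamard's inequality,
\begin{equation}\label{eq:hadamard}
F\le\prod_{u\in\Q}\psi_{uu}\quad\text{almost everywhere on }O,
\end{equation}
where the $\psi_{uu}$ are the diagonal entries of the Hessian.

Given $y\in\LE(\Q)$ and $0=z_0<z_1<\dots<z_n=1$, define a path $\omega:[0,1]\to O$ as follows. For $z_{j-1}\le s\le z_j$, let $\omega(s)$ be the point of $\Delta_{y_j}$ whose sorted coordinates are
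\[
z_1,\dots,z_{j-1},\,s,\,z_j,\dots,z_{n-1}.
\]
On this interval only the coordinate $u(s)=y_j^{-1}(j)$ moves, and it has unit speed. At $s=z_j$, for $1\le j<n$, the $j$th and $(j+1)$st sorted coordinates coincide, so $\omega$ is continuous there. If the swap $\tau_j$ is allowed at $y_j$, the same coordinate continues to move. If it is blocked, the moving coordinate changes from $u$ to an element $v\succ u$.

In both cases, write $u$ and $v$ for the moving coordinates before and after $z_j$, and let $q\in O$ be a subgradient of $\psi$ at $\omega(z_j)$. The left derivative of $\psi\circ\omega$ at $z_j$ is at most $q_u$, the right derivative is at least $q_v$, and $q_u\le q_v$. Thus $\psi\circ\omega$ is convex on all of $[0,1]$, with slopes in $[0,1]$. Its almost everywhere defined second derivative therefore satisfies
\begin{equation}\label{eq:mass}
\int_0^1(\psi\circ\omega)''(s)\,ds\le1 .
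\end{equation}

Now let $y\sim\mu$, let $z_1,\dots,z_{n-1}$ be uniform order statistics, and let $s$ be uniform on $[0,1]$, all three independently. The rank $j$ of $s$ among these $n$ numbers is uniform and independent of their sorted list. Given the rank and the list, $y_j$ has law $\mu$. Hence $\omega(s)$ has law $\nu$, and $u(s)$ is an independent uniform element of $\Q$. In particular, $(\psi\circ\omega)''(s)=\psi_{u(s)u(s)}(\omega(s))$ almost surely. By \eqref{eq:mass} each $\psi_{uu}$ is integrable, and then by \eqref{eq:hadamard} so is each $\log\psi_{uu}$. Using \eqref{eq:hadamard}, and then \eqref{eq:gibbs} with \eqref{eq:mass}, we obtain
\begin{align*}
\Ent_\mu(F)\le\sum_u\nu(F\log\psi_{uu})
&=n\,\E_{y,z}\int_0^1F(\omega(s))\log(\psi\circ\omega)''(s)\,ds\\
&\le n\,\E_{y,z}\Ent_{[0,1]}(F\circ\omega).
\end{align*}
The last entropy is that of $j\mapsto F(y_j)$ under the weights $z_j-z_{j-1}$. These weights have mean $1/n$, so concavity in the measure completes the proof.
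\end{proof}

\subsection{The cost of a sweep}

The triangle and Cauchy--Schwarz inequalities give the next lemma with $m$ in place of $m/2$. The factor $1/2$ reflects the fact that each swap moves two elements, of which only one is carried along by the sweep. The maps $\tau_k$ need not satisfy the braid relations, so the proof has to rely on commutation alone.

\begin{lemma}\label{lem:sweep}
Let $T_1,\dots,T_m$ be orthogonal involutions of a real Hilbert space, with $T_iT_j=T_jT_i$ for $|i-j|\ge2$. For every vector $f$,
\[
\|T_m\cdots T_1f-f\|^2\le\Big(\frac m2+Cm^{2/3}\Big)\sum_{j=1}^m\|T_jf-f\|^2 .
\]
\end{lemma}

\begin{proof}
Set $T_j=I$ for $j\notin[m]$, and $a_j=\|T_jf-f\|$. The claim is trivial if all the $a_j$ vanish, so assume $\sum_ja_j^2=1$. Put
\[
u_j=T_j\cdots T_1f-f,\qquad\delta_j=u_j-u_{j-1},
\]
with $u_j=0$ for $j\le0$. Since $T_j\delta_j=-\delta_j$, every vector $g$ satisfies $\langle g,\delta_j\rangle=\frac12\langle(I-T_j)g,\delta_j\rangle$. We apply this twice. First, $\|u_j\|^2=-2\langle f,u_j\rangle$, so
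\begin{equation}\label{eq:s1}
\big|\,\|u_j\|^2-\|u_{j-1}\|^2\big|=2|\langle f,\delta_j\rangle|\le a_j\|\delta_j\| .
\end{equation}
Second, for $i\le j-2$, commutation gives $(I-T_j)u_i=(T_i\cdots T_1-I)(I-T_j)f$. This vector has norm at most $2a_j$, so
\begin{equation}\label{eq:s2}
|\langle u_i,\delta_j\rangle|\le a_j\|\delta_j\|\qquad(i\le j-2).
\end{equation}

Let $\rho=m^{1/6}$ and define
\[
s_j=\sqrt{\|u_j\|^2+\rho^2},\quad v_j=\frac{u_j}{s_j},\quad
c_j=\langle v_{j-1},v_j\rangle,\quad\theta_j=\frac{\|\delta_j\|}{s_j+s_{j-1}} .
\]
Then $\|v_j\|\le1$ and $\theta_j\le1$. By \eqref{eq:s1}, $|s_j-s_{j-1}|\le a_j\theta_j$, whence
\begin{equation}\label{eq:s3}
\|u_m\|\le s_m\le\rho+\Big(\sum_{j=1}^m\theta_j^2\Big)^{1/2}.
\end{equation}
Also,
\[
\|\delta_j\|^2\le s_j^2+s_{j-1}^2-2s_js_{j-1}c_j
=\frac{1-c_j}2(s_j+s_{j-1})^2+\frac{1+c_j}2(s_j-s_{j-1})^2,
\]
which gives
\begin{equation}\label{eq:s4}
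\theta_j^2\le\frac{1-c_j}2+a_j^2 .
\end{equation}

It remains to show that the $c_j$ are nearly nonnegative on average. As $a_j\le1\le\rho$, we have $s_{j-1}\le2s_j$ and so $\|\delta_j\|\le3s_j$. From \eqref{eq:s2} and the identity
\[
v_j-v_{j-1}=\frac{\delta_j}{s_j}+\frac{s_{j-1}-s_j}{s_j}\,v_{j-1},
\]
we get $|\langle v_i,v_j-v_{j-1}\rangle|\le4a_j/\rho$ for $i\le j-2$. Telescoping gives
\[
\langle v_i,v_l\rangle\le c_{i+1}+\frac4\rho\sum_{j=i+2}^la_j\qquad(i<l).
\]
Let $b=\lceil m^{1/3}\rceil$. For every integer $r$, expanding $\|v_r+\dots+v_{r+b}\|^2\ge0$ yields
\[
0\le b+1+2\sum_{j=r+1}^{r+b}(r+b+1-j)\,c_j+\frac{4b(b+1)}\rho\sum_{j=r+1}^{r+b}a_j .
\]
Sum this over $1-b\le r\le m-1$. Each $c_j$ with $j\in[m]$ receives the total weight $b(b+1)$. Those with $j\le0$ vanish. Fewer than $b$ others occur, and each contributes at most $b(b+1)$. Each $a_j$ occurs at most $b$ times, and $\sum_ja_j\le\sqrt m$. After division by $b(b+1)$,
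\[
-\sum_{j=1}^mc_j\le\frac{m+b}b+b+\frac{4b\sqrt m}\rho\le Cm^{2/3}.
\]
By \eqref{eq:s4}, $\sum_j\theta_j^2\le m/2+Cm^{2/3}$. The lemma follows on squaring \eqref{eq:s3}.
\end{proof}

\subsection{The log-Sobolev inequality}

\begin{proof}[Proof of \eqref{eq:lsi}]
For bounded $n$ there are finitely many chains, all irreducible, so we may assume that $n$ is large. Since $\D(|f|)\le\D(f)$, by continuity we may also assume $f>0$. Write $a_k=\|f\circ\tau_k-f\|_2$, and let $w$ be the function in Theorem \ref{thm:interval} that corresponds to $\Lambda$.

Let $m=\lceil n^{1/2}\rceil$ and $\ell=\lceil n^{2/3}\rceil$. Put $j_i=\ell+im$ for $0\le i\le N$, where $N$ is the largest integer with $j_N\le n-\ell$. For each $y$ we define two functions on $[0,1]$. The step function $g$ equals $f(y_j)$ on $((j-1)/n,j/n]$. The continuous function $G$ equals $f(y_{j_i})$ at $j_i/n$, is affine between consecutive such points, and is constant on the two end intervals. Lemma \ref{lem:lines} says that
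\begin{equation}\label{eq:l1}
\Ent_\mu(f^2)\le n\,\E_y\Ent_{[0,1]}(g^2).
\end{equation}

\textit{The main term.} Apply Lemma \ref{lem:sweep} to the operators $f\mapsto f\circ\tau_k$ on $L^2(\mu)$, for $j_i\le k<j_{i+1}$, listed in decreasing order of $k$. Since $y_{j_i}$ has law $\mu$,
\[
\E_y\big(f(y_{j_{i+1}})-f(y_{j_i})\big)^2\le\frac m2(1+Cn^{-1/6})\sum_{j_i\le k<j_{i+1}}a_k^2 .
\]
For each such $k$, we have $w\le(1+Cm/\ell)\,np_k$ on the interval $[j_i/n,j_{i+1}/n]$, whose length is $m/n$. Theorem \ref{thm:interval} therefore gives
\begin{equation}\label{eq:l2}
\E_y\Ent_{[0,1]}(G^2)\le(1+Cn^{-1/6})\frac{n^2}\Lambda\sum_kp_ka_k^2
=(1+Cn^{-1/6})\frac{4n^2}\Lambda\,\D(f).
\end{equation}

\textit{The error.} The points $j_i/n$ cut $[0,1]$ into intervals of length at most $2\ell/n$. On any one of them, $|g-G|$ is at most the sum of $|f(y_{k+1})-f(y_k)|$ over the indices $k$ belonging to that interval. These index sets are $\{k<j_0\}$, the sets $\{j_i\le k<j_{i+1}\}$, and $\{k\ge j_N\}$. By Cauchy--Schwarz and the bound $\sum_k1/p_k\le Cn^2\log n$,
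\begin{equation}\label{eq:l3}
\E_y\|g-G\|_2^2\le\frac{2\ell}n\Big(\sum_k\frac1{p_k}\Big)\sum_kp_ka_k^2\le Cn^{5/3}(\log n)\,\D(f).
\end{equation}

\textit{Comparison of the entropies.} Let $h=(1-\theta)G+\theta g$, with $0\le\theta\le1$. This function is positive and affine on each $((j-1)/n,j/n]$, so $h^2\le3n\|h\|_2^2$. For $0\le x\le3n$ we have
\[
x\log^2x\le C(\log n)(x\log x-x+1),
\]
because the ratio of $x\log^2x$ to $x\log x-x+1$ extends continuously to $[0,\infty)$ and is asymptotic to $\log x$. We use this with $x=h^2/\|h\|_2^2$. By Cauchy--Schwarz,
\begin{align*}
\Big|\frac d{d\theta}\Ent_{[0,1]}(h^2)\Big|
&=2\Big|\int_0^1(g-G)\,h\log\frac{h^2}{\|h\|_2^2}\Big|\\
&\le C\sqrt{\log n}\,\|g-G\|_2\sqrt{\Ent_{[0,1]}(h^2)} .
\end{align*}
Integration in $\theta$ gives
\[
\sqrt{\Ent_{[0,1]}(g^2)}\le\sqrt{\Ent_{[0,1]}(G^2)}+C\sqrt{\log n}\,\|g-G\|_2 .
\]
Take $L^2$ norms in $y$, and insert \eqref{eq:l2} and \eqref{eq:l3}. With \eqref{eq:l1}, this proves \eqref{eq:lsi}.
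\end{proof}

\subsection{Mixing time}

Used on its own, \eqref{eq:lsi} leaves an error of order $n^3\log\log n$ in the mixing time. We remove it with a family of defective log-Sobolev inequalities, in the manner of \cite{davies}. From now on, $d=n$ in the setting of Theorem \ref{thm:poset}, and $d$ has its stated meaning in the setting of Theorem \ref{thm:descent}.

\begin{lemma}\label{lem:defect}
For every integer $1\le K\le n$ and every $f$,
\[
\Ent_\mu(f^2)\le\frac{Cn^3}K\,\D(f)+d\log(17K)\,\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
Cut the set of values $[n]$ into $K$ intervals whose sizes $n_j$ are as equal as possible, so that $n/(2K)\le n_j\le2n/K$. Let $\Q_j$ be the set of elements with values in the $j$th interval, with the induced order, and let $\chi=(\Q_1,\dots,\Q_K)$. Given $\chi$, the state is uniform on $\prod_j\LE(\Q_j)$.

Apply \eqref{eq:lsi} with parabolic weights to each factor, and tensorize. In the resulting bound, the mean squared increment under the $i$th swap of the $j$th interval has coefficient at most $Ci(n_j-i)$. If this swap has index $k$ in $[n-1]$, then for both choices of weights
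\[
i(n_j-i)\le n_j\min(k,n-k)\le\frac4K\,k(n-k)\le\frac{4n^3}K\,p_k .
\]
The mean conditional entropy of $f^2$ given $\chi$ is thus at most $Cn^3\D(f)/K$. By the chain rule, it remains to show that every possible value of $\chi$ has probability at least $(17K)^{-d}$.

That probability is $\prod_j|\LE(\Q_j)|/|\LE(\Q)|$. Let $\vol(\Q)=|\LE(\Q)|/|\Q|!$ be the volume of the order polytope. Dropping relations enlarges the polytope, so $\vol(\Q)\le\prod_j\vol(\Q_j)$. The probability is therefore at least $\prod_jn_j!/n!\ge K^{-n}$, which settles the case $d=n$.

For $\Q=\Q_S$, let $U$ consist of the $d$ elements outside a longest run, and put $U_j=U\cap\Q_j$ and $d_j=|U_j|$. A linear extension is determined by its values on $U$, so
\[
|\LE(\Q)|\le\binom nd|\LE(U)|\le n^d\prod_j\vol(U_j).
\]
The bottom of the run is minimal in $\Q$, its top is maximal, and its other elements are incomparable with all of $U$. To build a linear extension of $\Q_j$, we may place the bottom first and the top last, if they belong to $\Q_j$. We then interleave the other run elements freely with any linear extension of $U_j$, in the remaining $n_j'$ places. If $d_j\ge1$, then $n_j'\ge\max(1,n_j-2)\ge n/(6K)$. Since $\binom ab\,b!\ge(a/e)^b$ for $a\ge b$,
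\[
|\LE(\Q_j)|\ge\binom{n_j'}{d_j}\,d_j!\,\vol(U_j)\ge\Big(\frac n{6eK}\Big)^{d_j}\vol(U_j).
\]
This also holds when $d_j=0$. Multiplying over $j$ gives the claim, as $6e<17$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main}--\ref{thm:descent}]
Fix a starting state $\sigma$. Let $h_t=H_t(\sigma,\cdot)/\mu$ and $L(t)=\log\|h_t\|_2^2$. Then $L'=-2\D(h_t)/\|h_t\|_2^2\le0$, and $L(0)=\log|\LE(\Q)|\le d\log n$. Since $\|h_t\|_1=1$, Jensen's inequality under the measure $h_t^2\mu/\|h_t\|_2^2$ gives $\Ent_\mu(h_t^2)\ge L(t)\|h_t\|_2^2$. By Lemma \ref{lem:defect},
\[
L(t)\le\frac{Cn^3}K\,|L'(t)|+d\log(17K)\qquad(1\le K\le n).
\]
So $L$ spends time at most $Cn^3/K$ between $d\log(34K)$ and $d\log(68K)$. Summing over the powers of two $K\le n$, we find a time $t_0\le Cn^3$ with $L(t_0)\le d\log34$. In particular, $\|h_{t_0}\|_2\le e^{2d}$.

Let $\kappa$ be the coefficient of $\D(f)$ in \eqref{eq:lsi}. Let $q=2d+1$, with conjugate exponent $q'$. Interpolation between $L^1$ and $L^2$ gives $\|h_{t_0}\|_{q'}\le\|h_{t_0}\|_2^{2/q}\le e^2$. By Theorem \ref{thm:hyper} and duality, $\|h_{t_1}\|_2\le e^2$ at the time
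\[
t_1=t_0+\frac\kappa4\log(2d)\le\frac{n^3\log d}\Lambda+Cn^3 .
\]
Here we used that $n^{-1/6}\log^2n$ is bounded. The spectral gap bound now gives $\|h_{t_1+s}-1\|_2\le e^{2-2s/\kappa}$ for $s\ge0$.

To return to discrete time, note that every eigenvalue $\beta$ of $P$ satisfies $0\le\beta\le e^{\beta-1}$, by Lemma \ref{lem:basic}. For integers $t\ge t_1$, the spectral expansion therefore gives
\[
2\|P^t(\sigma,\cdot)-\mu\|_{TV}\le\Big\|\frac{P^t(\sigma,\cdot)}\mu-1\Big\|_2\le\|h_t-1\|_2\le e^{2-2(t-t_1)/\kappa}.
\]
Since $\kappa\le Cn^3$, we conclude that $t_{mix}(\varepsilon)\le\Lambda^{-1}n^3\log d+C_\varepsilon n^3$.
\end{proof}

\section{Discussion}

Alternating permutations give a sampler for uniform ranked tree shapes whose mixing time is known up to $O(n^3)$. Its order, $n^3\log n$, is the one conjectured in \cite{SP} for the matching representation, and no state-independent choice of weights lowers it. The proof also bounds the $L^2$ distance, so in Theorems \ref{thm:main}(b) and \ref{thm:descent} the same estimates hold for the $L^2$ mixing time. The leading constant in \eqref{eq:lsi} cannot be reduced even for $\A_n$, since the last proof would then contradict the lower bound.

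Three questions remain. Theorem \ref{thm:main}(a) does not cover weights that depend on the current state, and we do not know whether these can remove the logarithm. We have not treated the chain on $\A_n$ that proposes arbitrary transpositions. Finally, Lemma \ref{lem:lines} relies on the target being uniform on a convex body. Extending it to weighted targets, such as the Tajima distribution or a posterior distribution, would need a further idea.

\end{document}
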